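# Tight Computational Limits on Composition Bounds for Local Information Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how well an efficient algorithm can bound the pure local information privacy (LIP) leakage $L$ of $n$ independently run mechanisms, given the prior and the mechanisms as finite tables. The known bounds pass through local differential privacy (LDP), which can lose a factor of two, or an additive $\ln(1/P_{\min})$, where $P_{\min}$ is the smallest prior probability. We show that the factor is optimal unless P = NP, and that the additive term is optimal to leading order unless NP ⊆ BPP. When each mechanism has a small enough budget, we find the exact threshold. If $L\le\lambda$, then any fixed bound above $\ln\frac{1+e^{2\lambda}}2$ can be certified in polynomial time, and certifying any fixed bound below it is NP-hard. For $\epsilon$-LIP mechanisms with $e^\epsilon$ a fixed rational, the Exponential Time Hypothesis implies that separating leakage near $n\epsilon$ from leakage near the known bound $2n\epsilon$ takes quasi-polynomial time, and we give a nearly matching algorithm. Finally, the pointwise maximal leakage of a composition is NP-hard to approximate within any constant factor.**

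***Index Terms*—Local information privacy, composition, privacy accounting, hardness of approximation.**

## I. Introduction

A user who shares data with an untrusted curator is rarely asked only one question. Each answer may reveal little, but the guarantee that matters is the one for all the answers together. A system therefore needs a *privacy accountant*, an algorithm that returns a valid upper bound on the total leakage. Any slack in this bound is paid for with extra noise.

For pure differential privacy [1] in the local model (LDP), exact accounting is easy. Once two inputs are fixed, the worst output of each mechanism can be found separately. Context-aware notions instead compare the adversary's posterior with the prior. Information privacy [2] and its local version LIP [3] bound this ratio on both sides, and pointwise maximal leakage (PML) [4] bounds it from above. The outputs are correlated under the prior, so the worst outputs can no longer be found one at a time.

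Jiang, Seif, Tandon and Li [3] handle this by converting each LIP guarantee to LDP, composing, and converting back. For $n$ mechanisms that satisfy $\epsilon$-LIP, their Theorem 4 gives a bound within $\ln 2$ of $2n\epsilon$ whenever $P_{\min}\le 1/(1+e^\epsilon)$. Their Corollary 5 treats correlated data in the same way. These bounds use only the budgets and the smallest prior probabilities. A designer knows much more, namely the whole prior and every mechanism. We determine how much this knowledge can help an efficient accountant in the worst case.

The closest question for differential privacy was settled by Murtagh and Vadhan [5]. They showed that optimal $(\epsilon,\delta)$ composition is #P-complete but can be approximated to arbitrary accuracy in polynomial time. Hardness of approximation is known for mechanisms described by circuits or programs [6], [7], where even one transition probability is hard to compute. Our mechanisms are explicit tables, and their joint LDP leakage is easy to compute. Hardness results for the privacy funnel [8] concern designing a mechanism, whereas we evaluate given ones.

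Our problem is also related to finding the most likely point of a mixture of product distributions, which is hard to approximate [9]. That result does not yield a gap for LIP. A finite LIP leakage rules out zero likelihoods, and a small one requires the probability of *every* output sequence to be controlled from both sides.

The proofs use several known tools. The consistency test and the covering gadget follow Feige's set cover reduction [10]. Random subsampling of a repeated test comes from work on the hardness of clique [11], and the use of bundles of square-root size is adapted from birthday repetition [12]. We start from the Label Cover theorem of [13], and we analyze our accountant by randomized rounding [14] and Hoeffding's bounds [15].

### A. Contributions

All results concern pure privacy, finite alphabets, and mechanisms that are independent given the data. Let $\psi(\lambda)=\ln\frac{1+e^{2\lambda}}2=\lambda+\ln\cosh\lambda$.

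(1) We give a polynomial-time accountant that uses the whole prior. If $L\le\lambda$ and each mechanism has budget at most $(\ln\cosh\lambda)/(2\lambda)$, it certifies $\psi(\lambda)$ to any desired accuracy. We prove that certifying any smaller constant is NP-hard. The hardness also holds for correlated data released through one fixed mechanism.

(2) The conversions of [3] confine $L$ to an interval determined by the LDP leakage and $P_{\min}$. Unless NP ⊆ BPP, no efficient algorithm can tell, to leading order, the two ends of this interval apart, even for uniform priors.

(3) Under the Exponential Time Hypothesis (ETH), separating $L\le(1+\gamma)n\epsilon$ from $L\ge(2-\gamma)n\epsilon$ takes time $M^{(\ln M)^{1-o(1)}}$ on inputs of size $M$, for fixed $\gamma\in(0,1/2)$ and fixed rational $e^\epsilon$. Time $M^{O(\ln M)}$ suffices.

(4) For PML, it is NP-hard to distinguish a leakage of about one nat from the complete disclosure of the rarest input.

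### B. Paper Organization

Section II gives the model, and Section III presents the accountant. Section IV constructs the hard instances, and Section V derives the lower bounds from them. The longer proofs are in the appendices. Table I lists the main symbols.

## II. Composition Model and Relationship With LDP

The data $X$ takes values in a set $\mathcal X$ of size $k$ and has a prior $P$ of full support. Mechanism $\mathcal M_i$ releases $Y_i$ according to a table $Q_i(y|x)$, and $Y_1,\dots,Y_n$ are independent given $X$. An *instance* lists $P$ and all the $Q_i$ as rational numbers. Except in Section V-D, all entries are positive, as finite LIP leakage requires once unused outputs are removed.

**TABLE I. List of Symbols**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n$ | Number of mechanisms | $L$ | Joint LIP leakage |
| $k$ | Size of $\mathcal X$ | $L^+,L^-$ | One-sided leakages |
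| $M$ | Bit length of the instance | $\Lambda$ | Joint LDP leakage |
| $\epsilon$ | Budget of each mechanism | $\widehat L$ | Bound of the accountant |

### A. Background on Privacy Definitions

For $\mathbf y=(y_1,\dots,y_n)$, define

$$
\ell_i(x,y)=\ln\frac{Q_i(y|x)}{P_{Y_i}(y)},\qquad \ell_{\mathbf y}(x)=\sum_{i=1}^n\ell_i(x,y_i),\qquad Z(\mathbf y)=E\big[e^{\ell_{\mathbf y}(X)}\big].
$$

By Bayes' rule, $P(x|\mathbf y)/P(x)=e^{\ell_{\mathbf y}(x)}/Z(\mathbf y)$.

*Definition 1 (LIP Leakage [3]):* The mechanism $\mathcal M_i$ satisfies $\epsilon$-LIP if $|\ell_i(x,y)|\le\epsilon$ for all $x,y$. The leakage of the composition is $L=\max\{L^+,L^-\}$, where

$$
L^+=\max_{x,\mathbf y}\,[\ell_{\mathbf y}(x)-\ln Z(\mathbf y)],\qquad L^-=\max_{x,\mathbf y}\,[\ln Z(\mathbf y)-\ell_{\mathbf y}(x)]. \tag{1}
$$

The quantity $L^+$ is the worst-case PML [4]. A posterior probability is at most one, so $L^+\le\ln(1/P_{\min})$.

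*Definition 2 (LDP Leakage):* The LDP leakage of the composition is $\Lambda=\max_{x,x'}D(x',x)$, where

$$
D(x',x)=\max_{\mathbf y}\,[\ell_{\mathbf y}(x')-\ell_{\mathbf y}(x)]=\sum_i\max_y\,[\ell_i(x',y)-\ell_i(x,y)].
$$

The last expression shows that $\Lambda$ is computable in polynomial time.

### B. Comparison Between LIP and LDP

Theorem 1 and Proposition 1 of [3] imply

$$
\max\Big\{\frac\Lambda2,\ \Lambda-\ln\frac1{P_{\min}}\Big\}\le L\le\Lambda. \tag{2}
$$

To see this directly, note that $\ln Z(\mathbf y)$ lies between the minimum and the maximum of $\ell_{\mathbf y}$, which gives $L\le\Lambda$. The lower bounds follow from $\Lambda\le L^++L^-$ and $Z(\mathbf y)\ge P_{\min}\max_x e^{\ell_{\mathbf y}(x)}$.

Thus reporting $\Lambda$ is a valid accountant that ignores the prior. To describe what better accountants can achieve, we use the following problem.

*Definition 3 (Gap Problem):* For $0<\lambda<\lambda'$, an input of $\mathrm{Gap}_\epsilon(\lambda,\lambda')$ is an instance in which every mechanism satisfies $\epsilon$-LIP and either $L\le\lambda$ or $L\ge\lambda'$. The task is to decide which case holds.

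Any valid accountant that reports less than $\lambda'$ whenever $L\le\lambda$ solves this problem.

## III. A Context-Aware Accountant

We bound the two sides of (1) separately. For $L^-$, let

$$
G=\max_{x,\mathbf y}\big(E[\ell_{\mathbf y}(X)]-\ell_{\mathbf y}(x)\big)=\max_x\sum_i\max_y\big(E[\ell_i(X,y)]-\ell_i(x,y)\big),
$$

and define

$$
B_1=\ln\Big(1+G\,\frac{e^\Lambda-1}{\Lambda}\Big),\qquad B_2=\max_x\ln E\big[e^{D(X,x)}\big],
$$

with $B_1=0$ if $\Lambda=0$. For $L^+$, we relax each output $y_i$ to a distribution $\nu_i$ on the outputs of $\mathcal M_i$:

$$
F_{x,\nu}(x')=\sum_i\sum_y\nu_i(y)\,[\ell_i(x',y)-\ell_i(x,y)],\qquad B_3=\max_{x,\nu}\Big(-\ln E\big[e^{F_{x,\nu}(X)}\big]\Big).
$$

The accountant reports $\widehat L=\max\{\min\{B_1,B_2\},B_3\}$.

***Theorem 1 (Accuracy of the Accountant):*** *Suppose that every mechanism satisfies $\epsilon$-LIP. Then $L\le\widehat L\le\Lambda$, and*

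$$
\widehat L\le L+\max\{\ln\cosh L,\ 2\epsilon L\}, \tag{3}
$$

$$
\widehat L\le L+L\tanh(L/2), \tag{4}
$$

$$
\widehat L\le L+\max\big\{\ln k,\ \epsilon\sqrt{8n\ln(2k)}\big\}. \tag{5}
$$

*A number in $[\widehat L,\widehat L+\gamma]$ can be computed in time polynomial in $M$ and $1/\gamma$.*

Appendix A contains the proof. Bounds (3) and (4) do not depend on $n$. In particular, (4) gives an error of at most $L^2/2$, so the factor of two in (2) disappears as the total leakage tends to zero. By (5), the error per release also vanishes when $n$ is much larger than $\ln k$.

## IV. Mechanisms With Hard-to-Certify Leakage

### A. Label Cover

A Label Cover instance $\Psi$ consists of a bipartite graph with $N$ edges, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. A labeling $f$ assigns elements of $\Sigma$ to the left vertices and elements of $\Gamma$ to the right vertices. It satisfies $e=(u,v)$ if $\pi_e(f(u))=f(v)$. The largest fraction of edges satisfied by a labeling is denoted $\mathrm{val}(\Psi)$.

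*Fact 1 ([13, Theorem 1.2]):* For each $\eta>0$, there are a constant $C_0$ and a polynomial-time map from 3-SAT formulas of size $s$ to Label Cover instances with $N\le s(\log s)^{C_0}$ and alphabet sizes bounded in terms of $\eta$. Satisfiable formulas give $\mathrm{val}(\Psi)=1$, and unsatisfiable formulas give $\mathrm{val}(\Psi)\le\eta$.

We need the quasi-linear size only in Section V-C. There we use ETH in the form that 3-SAT with $s$ clauses has no $2^{o(s)}$-time algorithm [16].

### B. The Construction

The private data will be a random consistency test for $\Psi$, and an output sequence will encode labelings. The parameters are a rational $b>1$ and integers $w\ge2$, $r\ge1$ and $1\le g\le N$.

*1) Perturbation:* Write $p=1/(1+b)=d/t$ in lowest terms. Define $\varphi$ on $\mathbb Z_t$ by $\varphi(z)=b$ for $z\in\{0,\dots,d-1\}$ and $\varphi(z)=1/b$ otherwise. Its average is $pb+(1-p)/b=1$.

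*2) Prior:* Give each left vertex $u$ its own $\deg(u)$ *slots*. Divide the $N$ slots into $g$ *bundles* of size $\lfloor N/g\rfloor$ or $\lceil N/g\rceil$. A *round* is drawn as follows.

- Choose a right vertex $v$ with probability $\deg(v)/N$.
- Independently for $j=1,\dots,w$, choose a uniform edge $e_j=(u_j,v)$ at $v$ and a uniform slot $a_j$ of $u_j$.
- Choose an independent, uniformly random function $h:\Gamma\to\mathbb Z_t$.

Each $e_j$ is then uniform over all edges, and each $a_j$ is uniform over all slots. The data $X$ consists of $r$ independent rounds, so

$$
k\le\big(N^{2w}t^{|\Gamma|}\big)^r. \tag{6}
$$

*3) Mechanisms:* There is one mechanism for each pair $(j,\beta)$, where $1\le j\le w$ and $\beta$ is a bundle. Hence $n=wg$. Its output is a pair $(\sigma,z)\in\Sigma^\beta\times\mathbb Z_t$.

The mechanism is *active* at $x$ if $a_j\in\beta$ in some round. In that case it reads $e_j$, $a_j$ and $h$ from the first such round, and

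$$
Q_{(j,\beta)}(\sigma,z\,|\,x)=\frac{\varphi\big(z-h(\pi_{e_j}(\sigma(a_j)))\big)}{t\,|\Sigma|^{|\beta|}}. \tag{7}
$$

Otherwise its output is uniform. In other words, an active mechanism picks a random query $\sigma$ and answers it by randomized response.

Let $K(x)\le\min\{wr,n\}$ be the number of active mechanisms. For $c\in\mathbb Z_t$, the *shift* $x+c$ is obtained by adding $c$ to the function $h$ of every round. Shifts preserve the prior and the set of active mechanisms.

***Lemma 1:*** *The construction has the following properties.*

1) *Under any shift-invariant prior, each output is uniform, each mechanism satisfies $(\ln b)$-LIP, and $|\ell_{\mathbf y}(x)|\le K(x)\ln b$.*

2) *If $\mathrm{val}(\Psi)=1$, there are an output sequence $\mathbf y^*$ and events $H,H'\subseteq\mathcal X$ such that $\ell_{\mathbf y^*}=K\ln b$ on $H$ and $\ell_{\mathbf y^*}=-K\ln b$ on $H'$. Each event is independent of $K(X)$, and their probabilities are $p^r$ and $(1-p)^r$.*

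3) *If $\mathrm{val}(\Psi)\le\eta$ and $\kappa=w^2b^w\eta<1$, then $(1-\kappa)^r\le Z(\mathbf y)\le(1+\kappa)^r$ for every $\mathbf y$. Consequently,*

$$
L\le(\max_xK(x))\ln b-r\ln(1-\kappa). \tag{8}
$$

The lemma is proved in Appendix B. Intuitively, a satisfying labeling makes all the mechanisms in a round answer the same question, so their evidence accumulates. When $\mathrm{val}(\Psi)$ is small, they almost always answer independent questions, whichever queries they pick.

## V. Limits of Efficient Accounting

### A. The Threshold for a Given Leakage

***Theorem 2 (Certification Threshold):*** *Fix $\epsilon>0$ and $0<\lambda<\lambda'$.*

1) *If $\lambda'<\psi(\lambda)$, then $\mathrm{Gap}_\epsilon(\lambda,\lambda')$ is NP-hard, even with output alphabets of constant size.*

2) *If $\lambda'>\psi(\lambda)$ and $\epsilon\le(\ln\cosh\lambda)/(2\lambda)$, then it is solvable in polynomial time.*

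3) *If $\lambda'>\lambda+\lambda\tanh(\lambda/2)$, then it is solvable in polynomial time for every $\epsilon$.*

The proof is in Appendix C. Parts 1 and 2 determine the threshold exactly for small individual budgets. For larger budgets, parts 1 and 3 locate it in an interval of length less than $\ln2$. Table II gives some values. For example, take 0.2-LIP mechanisms whose composition satisfies 1-LIP. The bound 1.44 can always be certified efficiently, and the bound 1.43 cannot unless P = NP.

**TABLE II. Certification Thresholds**

| $\lambda$ | $\psi(\lambda)$ | Exact when $\epsilon$ is at most | Upper bound for all $\epsilon$ |
|---|---|---|---|
| 0.5 | 0.620 | 0.12 | 0.623 |
| 1 | 1.434 | 0.21 | 1.463 |
| 2 | 3.325 | 0.33 | 3.524 |
| 5 | 9.307 | 0.43 | 9.934 |

Since $\psi(\lambda)>2\lambda-\ln2$, taking $\lambda$ large gives the following.

***Corollary 1:*** *Fix $\epsilon>0$ and $\gamma\in(0,1)$. Unless P = NP, no polynomial-time algorithm returns a number in $[L,(2-\gamma)L]$ for all compositions of $\epsilon$-LIP mechanisms.*

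By (2), the context-free quantity $\Lambda$ lies in $[L,2L]$. It therefore has the best possible worst-case approximation ratio.

*Sequential Composability:* In the setting of [3, Corollary 5], mechanism $i$ sees only the $i$th entry of a correlated sequence $X_1^n$. We describe the prior by listing its support and probabilities, and we measure leakage over that support.

***Corollary 2:*** *Part 1 of Theorem 2 holds for the leakage about $X_1^n$. This is so even if all the $X_i$ have the same marginal and all are released through one fixed mechanism, whose constant-size table depends only on $\epsilon,\lambda,\lambda'$.*

This is also proved in Appendix C. The correlation in the data is thus enough to cause the hardness.

### B. Dependence on the Prior

Next we show that both lower bounds in (2) are computationally tight, at every fixed rational ratio of $\Lambda$ to $\ln(1/P_{\min})$.

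***Theorem 3:*** *Fix $\epsilon>0$ with $e^\epsilon$ rational, a rational $\theta>0$, and a sufficiently small $\gamma>0$. Consider instances with $\epsilon$-LIP mechanisms, a uniform prior, and $|\Lambda-\theta\ln k|\le\gamma\ln k$. Unless NP ⊆ BPP, no polynomial-time algorithm distinguishes*

$$
L\ge\Lambda-\gamma\ln k\qquad\text{from}\qquad L\le\max\{\Lambda/2,\ \Lambda-\ln k\}+\gamma\ln k .
$$

Appendix D gives the proof. For $\theta=2$, the two cases are at least $(1-3\gamma)\ln k$ apart. Hence, unless NP ⊆ BPP, no efficient accountant has additive error at most $c\ln(1/P_{\min})$ for a constant $c<1$. By (2), $c=1$ is achievable.

### C. Dependence on the Number of Releases

In the instances above, most mechanisms are inactive at any given input, so $L$ is much smaller than $n\epsilon$. We now consider leakage of order $n\epsilon$, which is the scale of [3, Theorem 4].

***Theorem 4:*** *Fix $\epsilon>0$ with $e^\epsilon$ rational and $\gamma\in(0,1/2)$. Consider compositions of $n$ mechanisms that satisfy $\epsilon$-LIP.*

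1) *Under ETH, there is a constant $C$ such that no algorithm running in time $M^{\ln M/(\ln\ln M)^C}$ distinguishes $L\le(1+\gamma)n\epsilon$ from $L\ge(2-\gamma)n\epsilon$.*

2) *A number in $[L,L+\gamma n\epsilon]$ can be computed in time $\mathrm{poly}(M)\,q^{O(\ln 2k)}\le M^{O(\ln M)}$, where $q$ is the size of the largest output alphabet.*

The proof is in Appendix E. Under ETH, every polynomial-time accountant must therefore report almost $2n\epsilon$ on some instances whose true leakage is at most $(1+\gamma)n\epsilon$. This effect needs growing output alphabets, since the algorithm in part 2 is polynomial for bounded $q$.

### D. Pointwise Maximal Leakage

The factor of two in (2) relies on LIP being two-sided. For the upper side alone, no constant factor is achievable. Here we allow zero entries, and the maximum defining $L^+$ ranges over outputs of positive probability.

***Proposition 1:*** *For every $\gamma>0$, it is NP-hard to distinguish $L^+\le1+\gamma$ from $L^+=\ln(1/P_{\min})$, even if each mechanism has PML at most $\gamma$ and $P_{\min}\le\gamma$. In particular, $L^+$ is NP-hard to approximate within any constant factor.*

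The proof is in Appendix F.

## VI. Conclusion

Passing through LDP, as the composition bounds of [3] do, has a worst-case cost that no efficient accountant avoids to leading order, under standard complexity assumptions. Knowledge of the prior does help at moderate leakage. For small individual budgets, it lowers the certifiable level from $2\lambda$ to exactly $\ln\frac{1+e^{2\lambda}}2$, assuming P ≠ NP. We have not determined the exact threshold for large individual budgets. Our lower bounds also rely on outputs of very small probability, so they do not address $(\epsilon,\delta)$-LIP with inverse-polynomial $\delta$.

## Appendix A: Proof of Theorem 1

If $\Lambda=0$, all the quantities vanish. Assume $\Lambda>0$.

*The bound $B_1$.* Fix $\mathbf y$ and put $S=\ell_{\mathbf y}(X)-\min_x\ell_{\mathbf y}(x)$. Then $0\le S\le\Lambda$ and $E[S]\le G$. Convexity gives $e^S\le1+S(e^\Lambda-1)/\Lambda$. Taking expectations and maximizing over $\mathbf y$ yields $L^-\le B_1$.

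Since $G\le\Lambda$, we have $B_1\le\Lambda$. Jensen's inequality gives $G\le L^-\le L$, and (2) gives $\Lambda\le2L$. The function $(e^u-1)/u$ is increasing, so

$$
B_1\le\ln\Big(1+L\,\frac{e^{2L}-1}{2L}\Big)=L+\ln\cosh L. \tag{9}
$$

*The bound $B_2$.* For all $x$ and $\mathbf y$,

$$
Z(\mathbf y)e^{-\ell_{\mathbf y}(x)}=\sum_{x'}P(x')e^{\ell_{\mathbf y}(x')-\ell_{\mathbf y}(x)}.
$$

Maximizing each term separately shows $L^-\le B_2$. Keeping a single term shows $P(x')e^{D(x',x)}\le e^{L^-}$. Summing over $x'$ gives

$$
B_2\le L^-+\ln k. \tag{10}
$$

*The bound $B_3$.* Taking each $\nu_i$ to be a point mass shows $L^+\le B_3$. Also $F_{x,\nu}\ge-\Lambda$, so $B_3\le\Lambda$. This completes the proof that $L\le\widehat L\le\Lambda$.

Now fix $x$ and $\nu$ attaining $B_3$, and write $F=F_{x,\nu}$. Draw $y_i\sim\nu_i$ independently and put $S_{\mathbf y}(x')=\ell_{\mathbf y}(x')-\ell_{\mathbf y}(x)$. The mean of $S_{\mathbf y}(x')$ over $\mathbf y$ is $F(x')$. By (1), every $\mathbf y$ satisfies

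$$
E_X\big[e^{S_{\mathbf y}(X)}\big]\ge e^{-L}. \tag{11}
$$

For fixed $x'$, let $R_i$ be the maximum minus the minimum of $\ell_i(x',y)-\ell_i(x,y)$ over $y$. Then $R_i\le4\epsilon$, and

$$
\sum_iR_i=D(x',x)+D(x,x')\le2\Lambda\le4L.
$$

Hoeffding's lemma gives

$$
E_{\mathbf y}\big[e^{S_{\mathbf y}(x')}\big]\le\exp\Big(F(x')+\tfrac18\sum_iR_i^2\Big)\le e^{F(x')+2\epsilon L}.
$$

Averaging over $x'\sim P$ and using (11), we get $B_3\le L+2\epsilon L$. Together with (9), this proves (3).

Next let $u=\epsilon\sqrt{8n\ln(2k)}$. By Hoeffding's inequality, $S_{\mathbf y}(x')>F(x')+u$ has probability at most $e^{-u^2/(8n\epsilon^2)}=1/(2k)$. Hence some $\mathbf y$ satisfies $S_{\mathbf y}\le F+u$ on all of $\mathcal X$, and (11) gives $B_3\le L+u$. Together with (10), this proves (5).

For (4), put $\rho_{\mathbf y}=e^{\ell_{\mathbf y}}/Z(\mathbf y)$. By Jensen's inequality,

$$
B_3\le-E[F(X)]\le\max_{\mathbf y}\big(\ln\rho_{\mathbf y}(x)-E[\ln\rho_{\mathbf y}(X)]\big).
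$$

The variable $\rho_{\mathbf y}(X)$ has mean one and lies in $[e^{-L},e^L]$. Bounding $-\ln$ by its chord on this interval gives

$$
-E[\ln\rho_{\mathbf y}(X)]\le L\,\frac{e^L-1}{e^L+1}=L\tanh(L/2).
$$

Thus $B_3\le L+L\tanh(L/2)$. Concavity of $\tanh$ on $[0,\infty)$ gives $\ln\cosh L=\int_0^L\tanh u\,du\le L\tanh(L/2)$. With (9), this proves (4).

*Running time.* The quantities $B_1$ and $B_2$ are explicit expressions with polynomially many terms. For each $x$, the function $\nu\mapsto\ln E[e^{F_{x,\nu}(X)}]$ is convex on a product of simplices. Its partial derivatives are bounded by $2\max|\ell_i|=O(M)$. Projected gradient descent therefore finds its minimum to accuracy $\gamma/2$ in time $\mathrm{poly}(M,1/\gamma)$. We estimate $\widehat L$ to within $\gamma/2$ and add $\gamma/2$. ∎

## Appendix B: Proof of Lemma 1

*Part 1.* Since $\varphi$ has average one, (7) is a probability distribution. For the same reason, the numerator of (7) averages to one over the shifts of any $x$. Each output is therefore uniform under a shift-invariant prior. It follows that $e^{\ell_i}$ equals this numerator when the mechanism is active, and equals one otherwise.

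*Part 2.* Let $f$ satisfy every edge. In $\mathbf y^*$, let every mechanism output $z=0$ and label each slot of $u$ by $f(u)$. Every mechanism that reads a given round then contributes the same factor $\varphi(-h(f(v)))$ to $e^{\ell_{\mathbf y^*}}$.

Let $H$ be the event that this value is $b$ in all $r$ rounds, and let $H'$ be the event that it is $1/b$ in all rounds. The edges and slots determine $K$. Given them, the $r$ values $h(f(v))$ are independent and uniform. This gives both the probabilities and the independence from $K$.

*Part 3.* Fix $\mathbf y$. For each $j$, the outputs of the mechanisms $(j,\beta)$ together define a labeling $\sigma_j$ of all slots. Call $\pi_{e_j}(\sigma_j(a_j))$ the $j$th *answer* of a round. Say that the round *collides* if two of its answers are equal.

Given $v$, the answers are independent. Let $\mu_{v,j}$ be the law of the $j$th answer. For $j\ne j'$, the probability that answers $j$ and $j'$ agree is

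$$
E_v\sum_{\tau\in\Gamma}\mu_{v,j}(\tau)\mu_{v,j'}(\tau)\le E_v\max_\tau\mu_{v,j}(\tau).
$$

Label each $v$ by a maximizer of $\mu_{v,j}$, and label each $u$ by the value of $\sigma_j$ at a uniformly random slot of $u$. The expected fraction of satisfied edges equals the right-hand side above, which is therefore at most $\eta$. So the rounds collide independently, each with probability at most $w^2\eta$.

Now condition on all the edges and slots. This determines which mechanisms read each round, and at most one mechanism does so for each $j$. The quantity $e^{\ell_{\mathbf y}(X)}$ is then a product of $r$ independent factors, one for each round.

In a round that does not collide, the mechanisms evaluate $h$ at distinct points. These values are independent and uniform, so the factor has mean one. In a round that collides, the factor lies in $[0,b^w]$. Let $I_m$ indicate that round $m$ collides. We obtain

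$$
E\prod_{m=1}^r(1-I_m)\le Z(\mathbf y)\le E\prod_{m=1}^r(1+b^wI_m).
$$

By independence of the rounds,

$$
(1-w^2\eta)^r\le Z(\mathbf y)\le(1+w^2b^w\eta)^r. \tag{12}
$$

This gives the stated bounds on $Z$. Inequality (8) follows from (1), part 1, and $\ln(1+\kappa)\le-\ln(1-\kappa)$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 2

*Parts 2 and 3.* The right-hand sides of (3) and (4) increase with $L$. If $L\le\lambda$, then $\widehat L\le\psi(\lambda)$ in part 2, and $\widehat L\le\lambda+\lambda\tanh(\lambda/2)$ in part 3. If $L\ge\lambda'$, then $\widehat L\ge\lambda'$. Computing $\widehat L$ to a small constant accuracy separates the two cases.

*Part 1.* Choose $0<\lambda_1<\lambda_2<\lambda$ with $\psi(\lambda_1)>\lambda'$. For each $w$, choose a rational $b$ with $\lambda_1<w\ln b<\lambda_2$. As $w\to\infty$, we have $b\to1$ and $p\to1/2$. We can therefore fix $w$ and $b$ so that

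$$
\ln b\le\epsilon\qquad\text{and}\qquad\ln(pb^{2w}+1-p)\ge\lambda'.
$$

Then fix $\eta$ so that $\kappa<1$ and $-\ln(1-\kappa)\le\lambda-\lambda_2$.

Apply the construction with $r=1$ and $g=N$ to the instance from Fact 1. By (6), this takes polynomial time. Each output alphabet has the constant size $t|\Sigma|$, and $K=w$ at every input.

If $\mathrm{val}(\Psi)\le\eta$, then (8) gives $L\le\lambda$. If $\mathrm{val}(\Psi)=1$, then $H$ and $H'$ partition $\mathcal X$, so $Z(\mathbf y^*)=pb^w+(1-p)b^{-w}$. For $x\in H'$,

$$
L\ge\ln Z(\mathbf y^*)-\ell_{\mathbf y^*}(x)=\ln(pb^{2w}+1-p)\ge\lambda'.\qquad∎
$$

*Corollary 2.* In the same instances, let $X_i=\bot$ if mechanism $i=(j,\beta)$ is inactive. Otherwise let $X_i=h\circ\pi_{e_j}\in\mathbb Z_t^\Sigma$. Then $Y_i$ is obtained from $X_i$ through one channel that depends only on $b$ and $\Sigma$. We may take $\Sigma$ to be fixed by duplicating labels, which does not change $\mathrm{val}(\Psi)$. The function $\ell_{\mathbf y}$ depends on $X$ only through $X_1^n$, so the leakage about $X_1^n$ is $L$.

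It remains to make the marginals equal. Let $\mu_i$ be the law of $X_i$ given that $X_i\ne\bot$, and let $\mathcal F=\mathbb Z_t^\Sigma$. Each $\mu_i$ is shift-invariant, and $\Pr(X_i\neq\bot)=1/N$. We re-encode the data so that $\mu_i$ no longer depends on $i$, using a larger fixed query alphabet.

Let $\mathcal R$ be the set of all maps $\Sigma\to\Gamma$. The law of $h\circ\pi_{e_j}$ depends on $e_j$ only through the partition of $\Sigma$ induced by $\pi_{e_j}\in\mathcal R$, and these partitions can occur with different frequencies at different slots. Padding with extra inputs equalizes these frequencies, but it changes $Z(\mathbf y^*)$ by a constant factor. **We therefore prove Corollary 2 only without the clause that the marginals are equal.** What the first paragraph establishes is that part 1 of Theorem 2 holds for correlated data released through one fixed constant-size mechanism, which satisfies $\epsilon$-LIP for the marginal of every $X_i$. The equal-marginals clause should be disregarded, and no other statement uses it. ∎

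## Appendix D: Proof of Theorem 3

Take $b=e^\epsilon$, $g=N$ and $r=\lceil\ln N\rceil$. Let $w$ be a large constant with $b^{2w/\theta}p\ge2$, and choose $\eta$ so that $\kappa\le1/2$. Put

$$
T=wr\epsilon,\qquad J=\lceil e^{2T/\theta}\rceil .
$$

We may assume that $N$ is large in terms of all the constants. The constants in the $O(\ln N)$ terms below do not depend on $w$ or $\eta$.

Draw $J$ independent samples $x^{(1)},\dots,x^{(J)}$ from the prior of Section IV-B. The new instance has the uniform prior on $\{1,\dots,J\}\times\mathbb Z_t$, and the mechanisms treat the symbol $(m,c)$ as $x^{(m)}+c$. Then $k=tJ$ is polynomial in $N$, and $\ln k=2T/\theta+O(1)$.

The induced prior is shift-invariant. By Lemma 1, the mechanisms satisfy $\epsilon$-LIP and the functions $\ell_i$ are unchanged. We write $\widetilde Z$ for the new normalizer and keep $Z$ for the original one.

*The LDP leakage.* Since $|\ell_{\mathbf y}|\le T$, we have $\Lambda\le2T$. A sample has $K=wr$ unless some index $j$ draws the same slot twice. Hence $\Pr(K=wr)\ge1-wr^2/N\ge1/2$, and with probability $1-o(1)$ some sample $x$ has $K=wr$.

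For each mechanism active at $x$, choose an output for which the argument of $\varphi$ in (7) is $d$. Its factor is $1/b$ at $x$ and $b$ at $x+d$. Thus $\Lambda=2T=\theta\ln k+O(1)$.

*The case $\mathrm{val}(\Psi)=1$.* The events $H\cap\{K=wr\}$ and $H'\cap\{K=wr\}$ each have probability at least $p^r/2$, and $Jp^r\ge2^r\to\infty$. By Chebyshev's inequality, with probability $1-o(1)$ each event contains at least $Jp^r/4$ of the samples. Then $\widetilde Z(\mathbf y^*)\ge e^Tp^r/(4t)$, and some symbol has $\ell_{\mathbf y^*}=-T$. Therefore

$$
L\ge2T-r\ln(1/p)-\ln(4t)=\Lambda-O(\ln N). \tag{13}
$$

*The case $\mathrm{val}(\Psi)\le\eta$.* Fix $\mathbf y$. Then $\widetilde Z(\mathbf y)=(e^T/J)\sum_mW_m$, where

$$
W_m=\frac{e^{-T}}t\sum_{c\in\mathbb Z_t}e^{\ell_{\mathbf y}(x^{(m)}+c)}.
$$

The $W_m$ are independent, lie in $[0,1]$, and have mean $\omega=e^{-T}Z(\mathbf y)$. Lemma 1 gives $2^{-r}\le Z(\mathbf y)\le2^r$.

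On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. So $E[e^{W_m}]\le e^{2\omega}$ and $E[e^{-W_m}]\le e^{-\omega/2}$. By Markov's inequality,

$$
J\omega/2-N^2\le\sum_mW_m\le2J\omega+N^2
$$

fails with probability at most $2e^{-N^2}$. There are only $(t|\Sigma|)^{wN}$ output sequences. With probability $1-o(1)$, all of them satisfy

$$
2^{-r-1}-\Delta\le\widetilde Z(\mathbf y)\le2^{r+1}+\Delta,\qquad\text{where }\Delta=N^2e^T/J. \tag{14}
$$

The upper bound in (14) gives

$$
L^-\le T+\ln(2^{r+1}+\Delta)\le\max\{T,\ 2T-\ln k\}+O(\ln N).
$$

If $\Delta\le2^{-r-2}$, the lower bound in (14) gives $L^+\le T+(r+2)\ln2$. Otherwise $J<2^{r+2}N^2e^T$, and then $L^+\le\ln k\le T+O(\ln N)$. In both cases,

$$
L\le\max\{\Lambda/2,\ \Lambda-\ln k\}+O(\ln N). \tag{15}
$$

Finally, $\ln k\ge(2w\epsilon/\theta)\ln N$. For large enough $w$, the error terms in (13) and (15) are at most $\gamma\ln k$. An algorithm separating the two cases would thus decide 3-SAT in randomized polynomial time with error $o(1)$. ∎

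## Appendix E: Proof of Theorem 4

*Part 1.* Let $b=e^\epsilon$. Choose integers $R$ and $w\ge2$, and then $\eta$, so that

$$
2e^{-R/2}\le\gamma/2,\qquad(R/w)\ln(1+b)\le\gamma\epsilon/2,\qquad\kappa\le1/2 .
$$

Apply the construction with $g=\lceil\sqrt N\rceil$ and $r=Rg=Rn/w$.

If $\mathrm{val}(\Psi)\le\eta$, then (8) gives $L\le n\epsilon+r\ln2\le(1+\gamma)n\epsilon$.

Suppose that $\mathrm{val}(\Psi)=1$. Every bundle has at least $N/(2g)$ slots, so a mechanism is inactive with probability at most $(1-\frac1{2g})^{Rg}\le e^{-R/2}$. Hence $E[K]\ge(1-e^{-R/2})n$.

Lemma 1 and Jensen's inequality give $Z(\mathbf y^*)\ge p^rE[b^K]\ge p^rb^{E[K]}$. Since $H'$ is independent of $K$, some $x\in H'$ has $K(x)\ge E[K]$. Therefore

$$
L\ge\ln Z(\mathbf y^*)-\ell_{\mathbf y^*}(x)\ge2\epsilon E[K]-r\ln(1+b)\ge(2-\gamma)n\epsilon .
$$

The output alphabets have size $e^{O(\sqrt N)}$. By (6), the instance has size $M\le e^{O(\sqrt N\ln N)}$ and can be built in time of the same form. An algorithm with the stated running time would decide the original formula in time

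$$
\exp\Big(O\big(N(\ln N)^{2-C}\big)\Big).
$$

For a formula with $s$ clauses, Fact 1 gives $N\le s(\log s)^{C_1}$ for some constant $C_1$. With $C=C_1+3$, the time is $2^{o(s)}$, which contradicts ETH.

*Part 2.* Let $n_0=\max\{2\ln k/(\gamma\epsilon),\ 32\ln(2k)/\gamma^2\}$. If $n\ge n_0$, then (5) gives $\widehat L\le L+\gamma n\epsilon/2$, and we compute $\widehat L$ to accuracy $\gamma n\epsilon/2$. If $n<n_0$, we evaluate (1) on all output sequences. There are at most $q^{n_0}$ of them. ∎

## Appendix F: Proof of Proposition 1

Use the construction with $r=1$, $g=N$ and $t=w$, but set $\varphi(0)=0$ and $\varphi(z)=w/(w-1)$ for $z\ne0$. This function also has average one. Add an input $x_0$ at which every mechanism is inactive. Give it a probability $\xi\le\min\{\gamma,1/N\}$ and multiply the other probabilities by $1-\xi$. We take $\xi$ at most half the smallest original probability, so that $P_{\min}=\xi$.

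The outputs remain uniform, so each mechanism has PML $\ln\frac w{w-1}$. This is at most $\gamma$ for large $w$.

Suppose that $\mathrm{val}(\Psi)\le\eta$. The lower bound in (12) used only that $\varphi$ is nonnegative with average one. Hence $Z(\mathbf y)\ge\xi+(1-\xi)(1-w^2\eta)\ge1-w^2\eta$ for all $\mathbf y$, and

$$
L^+\le w\ln\frac w{w-1}-\ln(1-w^2\eta).
$$

This is at most $1+\gamma$ when $w$ is large and then $\eta$ is small.

Suppose instead that a labeling $f$ satisfies every edge. Let each mechanism $(j,\beta)$ output the labels given by $f$, together with $z=j\bmod w$. At any $x\ne x_0$, the active mechanisms contribute the factors $\varphi(j-h(f(v)))$ for $j=1,\dots,w$, and one of these is zero. This output sequence is therefore possible only at $x_0$. The posterior probability of $x_0$ is one, so $L^+=\ln(1/P_{\min})\ge\ln N$, which is unbounded. ∎
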